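\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs,algorithm,algorithmic,tcolorbox,times,hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Optimal Complexity of Single-Loop Stochastic Bilevel Optimization with Approximate Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods based on approximate implicit differentiation are a standard tool for stochastic bilevel optimization. Zhou, Luo, Dai and Ye showed that one such method, SSAID, reaches $\EE\norm{\nabla\Phi(x)}^2\le\epsilon$ with $\cO(\kappa^{14}\epsilon^{-2})$ oracle calls, where $\kappa$ is the lower-level condition number. We prove that the optimal complexity under their assumptions is $\Theta(\kappa^{13/2}\epsilon^{-3/2})$, with no logarithmic gap. The upper bound is attained by a variance-reduced version of SSAID that keeps the single loop and draws one sample of each objective per iteration. The lower bound holds for every randomized algorithm, even one that chooses its samples and observes derivatives of all orders. For SSAID itself, we improve the complexity to $\cO(\kappa^{9}\epsilon^{-2})$ and remove a stability hypothesis on the iterates.
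\end{abstract}

\section{Introduction}

Many learning tasks, including hyperparameter selection and meta-learning, optimize one model through the solution of another \citep{pedregosa2016,ji2021}. Stochastic bilevel optimization (BLO) writes such a task as
\begin{equation}\label{eq:prob}
\min_{x\in\R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y).
\end{equation}
Here $f=\EE_\xi F(\cdot;\xi)$ may be nonconvex, and $g=\EE_\zeta G(\cdot;\zeta)$ is strongly convex in $y$ with condition number $\kappa$. The goal is a point with $\EE\norm{\nabla\Phi(x)}^2\le\epsilon$. All complexities quoted below are converted to this squared criterion.

Evaluating the hypergradient $\nabla\Phi(x)$ requires both $y^*(x)$ and the solution of a linear system in the lower-level Hessian. \emph{Approximate Implicit Differentiation (AID)} computes the two iteratively. \citet{ghadimi2018} gave the first finite-time guarantees for stochastic AID. The multi-loop methods stocBiO \citep{ji2021} and AmIGO \citep{arbel2022} need $\cO(\kappa^9\epsilon^{-2})$ oracle calls, up to logarithms. Single-loop methods are simpler, since every variable takes one step per iteration, but their tracking errors feed into each other. \citet{zhou2026} analyzed this coupling for the Single-loop Stochastic AID (SSAID) algorithm and obtained $\cO(\kappa^{14}\epsilon^{-2})$, under an additional stability condition on the lower-level iterates. They asked whether variance reduction can give $\epsilon^{-3/2}$ with a polynomial dependence on $\kappa$.

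The exponent $3/2$ is attained by several known methods \citep{khanduri2021,yang2021,chu2024}. What has been missing is \textbf{the correct power of $\kappa$}, and whether a single loop can achieve it.

\paragraph{Contributions.} We work under Assumptions 1--6 of \citet{zhou2026} and use their measure of complexity.
\begin{itemize}
\item \textbf{Upper bound.} A single-loop algorithm with batch size one, VR-SSAID, has oracle complexity $\cO(\kappa^{13/2}\epsilon^{-3/2})$ (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bound.} Every randomized algorithm needs $\Omega(\kappa^{13/2}\epsilon^{-3/2})$ calls (Theorem~\ref{thm:lower}). Inner loops, acceleration and higher derivatives therefore cannot improve the order.
\item \textbf{A sharper rate for SSAID.} The unmodified algorithm has complexity $\cO(\kappa^9\epsilon^{-2})$, with no stability condition (Theorem~\ref{thm:ssaid}).
\end{itemize}

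\section{Related Work}

Updating the upper, lower and linear-system variables together is the framework of \citet{dagreou2022}. The STORM estimator \citep{cutkosky2019} was brought to BLO by \citet{khanduri2021} and \citet{yang2021}, among others. \citet{yang2023} and \citet{chu2024} apply variance reduction to all three variables and keep the linear-system variable in a ball. Our algorithm belongs to this family. Explicit powers of $\kappa$ have been derived for deterministic single-loop AID \citep{zhou2026b} and for single-loop Hessian-free methods \citep{chenyang2026,surrogate2026}. For example, \citet{chenyang2026} obtain $\cO(\kappa^9\epsilon^{-2})$ under mean-square smoothness.

Existing $\kappa$-dependent stochastic lower bounds concern bounded-variance oracles whose individual samples need not be regular. In that model, \citet{chen2026} prove $\Omega(\kappa^4\epsilon^{-2})$ for Hessian-vector oracles, and \citet{zhang2026} prove $\widetilde\Theta(\kappa^{11}\epsilon^{-3})$ for gradient oracles; see also \citet{pan2026}. These bounds do not apply to the class studied here.

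\paragraph{Comparison with Our Result.}
The closest work is \citet{zhouniu2026}. For sums of $N$ components with strongly convex lower-level terms, they obtain $\widetilde\cO(N+\sqrt N\kappa^{7/2}\epsilon^{-1})$ using gradients only. Their method uses full passes, minibatches and accelerated inner solvers, and they leave open both a single-loop method and the sharp dependence on $\kappa$. They already use co-coercivity of the samples to save a factor $\sqrt\kappa$, and the coefficient $\kappa^7$ in our Lemma~\ref{lem:joint} has a counterpart in their Lemma~5.2. We obtain this saving for general expectations, with one explicit step per variable and no logarithmic loss. Our hard instance is a sum of $N\asymp\kappa^6/\epsilon$ terms, so it also shows that their bound is tight up to logarithms for this $N$.

Several other ingredients have earlier sources. Using the norm of a recursive estimator as a contracting potential comes from the analysis of SARAH \citep{nguyen2017}. Our lower bound follows the chain method of \citet{carmon2020}, with smoothed progress indicators in the manner of \citet{arjevani2023}. Spreading each hidden stage over all samples, so that every sample stays smooth, is the idea of \citet{peng2026} for single-level sums. Disjoint selectors, and a scalar lower variable read linearly by $f$, appear in \citet{zhang2026}. The new part of our construction amplifies the sampling noise by $\kappa^3$ while keeping every sample strongly convex.

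\section{Background and Algorithm}\label{sec:alg}

We write $z=(x,y)$ and use the normalization of Section~\ref{sec:assum}, in which the smoothness constants equal $1$ and the strong convexity modulus is $\mu=1/\kappa$.

\textbf{Gradient Estimation.} Let $z^*(x)=(x,y^*(x))$, $\tilde v(z)=[\nabla^2_{yy}g(z)]^{-1}\nabla_yf(z)$ and $v^*(x)=\tilde v(z^*(x))$. Implicit differentiation gives
\[
\nabla\Phi(x)=\nabla_xf(z^*(x))-\nabla^2_{xy}g(z^*(x))\,v^*(x).
\]
Let $\Pi$ be the Euclidean projection onto $\{v:\norm v\le\kappa\}$. For a sample $s=(\xi,\zeta)$ define
\begin{align*}
D^y(z;s)&=\nabla_yG(z;\zeta),\\
D^v(z,v;s)&=\nabla^2_{yy}G(z;\zeta)\Pi v-\nabla_yF(z;\xi)+(v-\Pi v),\\
D^x(z,v;s)&=\nabla_xF(z;\xi)-\nabla^2_{xy}G(z;\zeta)\Pi v.
\end{align*}
We regard all three as functions of $\theta=(x,y,v)$ and denote their means by $\bar D^y,\bar D^v,\bar D^x$. At $(z^*(x),v^*(x))$ the first two means vanish and the third equals $\nabla\Phi(x)$.

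\textbf{VR-SSAID Algorithm.} Algorithm~\ref{alg:vr} keeps a STORM estimate of each direction. Three choices matter for the dependence on $\kappa$.
\begin{itemize}
\item[1.] \textbf{Full auxiliary steps.} The variables $y$ and $v$ use step size $1$, that is, $1/L$, whatever the target accuracy. Noise is controlled by the momentum parameter alone.
\item[2.] \textbf{Projection inside the direction.} The map $D^v$ is a normal map in the sense of \citet{robinson1992}. Sampled Hessians only multiply bounded vectors, while the iterate $v_k$ is never projected. Its displacement is therefore exactly the negative of its estimator.
\item[3.] \textbf{Delayed upper steps.} The upper step size is zero for the first $K_0$ iterations, during which the initial errors decay.
\end{itemize}

\begin{algorithm}[t]
\caption{Variance-Reduced Single-Loop Stochastic AID (VR-SSAID)}\label{alg:vr}
\begin{algorithmic}[1]
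\STATE \textbf{Input:} $x_0,y_0$, momentum parameter $a$, step size $\beta$, integers $K_0,K$.
\STATE Set $v_0=0$ and $h_0^x=0$, $h_0^y=0$, $h_0^v=0$.
\FOR{$k=0,\dots,K_0+K-1$}
\STATE Set $\beta_k=0$ if $k<K_0$, and $\beta_k=\beta$ otherwise.
\STATE Update $x_{k+1}=x_k-\beta_kh_k^x$, \ $y_{k+1}=y_k-h_k^y$, \ $v_{k+1}=v_k-h_k^v$.
\STATE Draw a fresh sample $s_{k+1}$.
\STATE For $\bullet\in\{x,y,v\}$, set $h_{k+1}^\bullet=D^\bullet(\theta_{k+1};s_{k+1})+(1-a)\big(h_k^\bullet-D^\bullet(\theta_k;s_{k+1})\big)$.
\ENDFOR
\STATE \textbf{Output:} $\bar x$ drawn uniformly from $x_{K_0},\dots,x_{K_0+K-1}$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first fix the setting and collect elementary estimates, then state the main results. All proofs are in the appendices.

\subsection{Definitions and Assumptions}\label{sec:assum}

Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

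\begin{definition}[Oracle Complexity]
A random point $\bar x$ is $\epsilon$-stationary if $\EE\norm{\nabla\Phi(\bar x)}^2\le\epsilon$. The oracle complexity is the number of sample gradients, Jacobian-vector products and Hessian-vector products used to find such a point. Evaluating one sample at two points counts twice.
\end{definition}

The following six assumptions are those of \citet{zhou2026}.

\begin{assumption}\label{as:1}
For all $x$ and $\zeta$, the function $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
Every $F(\cdot;\xi)$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}
Every $\nabla F(\cdot;\xi)$ and every $\nabla G(\cdot;\zeta)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
Every $\nabla^2_{xy}G(\cdot;\zeta)$ and every $\nabla^2_{yy}G(\cdot;\zeta)$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:5}
At each $z$, the derivatives $\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are unbiased for the corresponding derivatives of $f$ and $g$, with mean squared error at most $\sigma^2$.
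\end{assumption}
\begin{assumption}\label{as:6}
$\Phi_*=\inf\Phi>-\infty$.
\end{assumption}

As in that paper, $\kappa=L/\mu$ varies while the other constants are fixed. Dividing $F$ and $G$ by $\max\{L,M,\rho,\sigma\}$ changes $\mu$ and $\epsilon$ by fixed factors. We therefore assume throughout that Assumptions~\ref{as:1}--\ref{as:6} hold with
\[
L=M=\rho=\sigma=1,\qquad\mu=1/\kappa\le1.
\]
Conversely, a hard instance for these constants is transferred to any other positive constants by multiplying it by $\min\{L,M,\rho,\sigma\}$. We fix bounds $\Delta\ge\Phi(x_0)-\Phi_*$ and $R\ge\norm{y_0-y^*(x_0)}$.

\subsection{Useful Lemmas}

The first lemma collects standard estimates; compare \citet[Lemma 2.2]{ghadimi2018}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For every sample, $D^v$ and $D^x$ are $2\kappa$-Lipschitz in $z$, $D^x$ is $1$-Lipschitz in $v$, and $\norm{D^x}\le2\kappa$. The variances of $D^v$ and $D^x$ are at most $4\kappa^2$.
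\item[(b)] We have $\norm{\tilde v}\le\kappa$. The maps $y^*,\tilde v,v^*,\nabla\Phi$ are Lipschitz with constants $\kappa,2\kappa^2,4\kappa^3,8\kappa^3$.
\item[(c)] For every $\theta$, \ $\norm{\bar D^x(\theta)-\nabla\Phi(x)}\le4\kappa^3\norm{\bar D^y(\theta)}+\kappa\norm{\bar D^v(\theta)}$.
\end{itemize}
\end{lemma}

The second lemma lets us treat the two auxiliary variables by one argument.

\begin{lemma}\label{lem:avg}
Let $D$ be $D^y(x,\cdot\,;s)$ or $D^v(z,\cdot\,;s)$, and let $\cT u=u-D(u)$. Then $\cT$ is a $(1-\mu)$-contraction, and
\[
\norm{\cT u-\cT u'}^2\le\Big(1-\frac\mu2\Big)\norm{u-u'}^2-\frac14\norm{D(u)-D(u')}^2 .
\]
\end{lemma}

\subsection{Convergence Analysis}

Let $\EE_k$ denote expectation given $s_1,\dots,s_k$. These samples determine $h_k^\bullet$ and $\theta_{k+1}$. Put
\[
e_k^\bullet=h_k^\bullet-\bar D^\bullet(\theta_k),\qquad V_k^\bullet=\norm{e_k^\bullet}^2+24\norm{h_k^\bullet}^2 .
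\]
The argument has three steps.
\begin{itemize}
\item \textbf{Auxiliary errors.} We track $V^y$ and $V^v$, which control the residuals of the two subproblems (Lemma~\ref{lem:track}).
\item \textbf{Hypergradient error.} A weighted sum of these potentials cancels every term caused by the motion of $y$ and $v$ (Lemma~\ref{lem:joint}).
\item \textbf{Stationarity.} Descent of $\Phi$ absorbs the term caused by the motion of $x$ (Theorem~\ref{thm:upper}).
\end{itemize}

\subsubsection{Bounding Lower-level and Linear System Errors}

\begin{lemma}\label{lem:track}
Let $0<a\le\mu/480$. Set $(d_k,\varsigma)=(\norm{x_{k+1}-x_k},1)$ if $\bullet=y$, and $(d_k,\varsigma)=(2\kappa\norm{z_{k+1}-z_k},2\kappa)$ if $\bullet=v$. In both cases,
\[
\EE_kV_{k+1}^\bullet\le\Big(1-\frac a2\Big)V_k^\bullet-5\mu\norm{h_k^\bullet}^2+267\big(\kappa d_k^2+a^2\varsigma^2\big).
\]
\end{lemma}

\begin{remark}
The variance that a variable creates by its own step does not appear on the right. It is cancelled by the negative term in Lemma~\ref{lem:avg}. This is why full steps are stable with a single sample.
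\end{remark}

\subsubsection{Controlling Hypergradient Estimation Quality}

\begin{lemma}\label{lem:joint}
Let $0<a\le\mu/480$, $C_0=6\cdot10^4$ and $W_k=\norm{e_k^x}^2+\kappa^2V_k^v+220\kappa^6V_k^y$. Then $\norm{h_k^x-\nabla\Phi(x_k)}^2\le4W_k$ and
\begin{equation}\label{eq:W}
\EE_kW_{k+1}\le\Big(1-\frac a2\Big)W_k+C_0\kappa^7\norm{x_{k+1}-x_k}^2+C_0\kappa^6a^2 .
\end{equation}
\end{lemma}

\subsubsection{Convergence Rate to Stationarity}

\begin{tcolorbox}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:6} hold and let $0<\epsilon\le1$. Run Algorithm~\ref{alg:vr} with
\begin{gather*}
a=\frac{\epsilon}{32C_0\kappa^6},\qquad\beta=\sqrt{\frac{a}{16C_0\kappa^7}},\\
K_0=\Big\lceil\frac2a\log\frac{1+R^2}{a}\Big\rceil,\qquad K=\Big\lceil\max\Big\{\frac{4\Delta}{\beta\epsilon},\frac3a\Big\}\Big\rceil .
\end{gather*}
Then $\EE\norm{\nabla\Phi(\bar x)}^2\le\epsilon$, and the number of oracle calls is at most
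\[
C\Big(\Delta\,\kappa^{13/2}\epsilon^{-3/2}+\kappa^6\epsilon^{-1}\log\frac{2\kappa(1+R)}{\epsilon}\Big).
\]
For fixed $\Delta$ and $R$ this is $\cO(\kappa^{13/2}\epsilon^{-3/2})$.
\end{theorem}
\end{tcolorbox}

Algorithm~\ref{alg:vr} evaluates each sample at two points, whereas SSAID evaluates it at one. With equal auxiliary step sizes and fresh independent samples in each line, SSAID is the iteration
\begin{equation}\label{eq:ssaid}
\begin{aligned}
y_{k+1}&=y_k-\alpha\nabla_yG(x_k,y_k;\zeta_k),\\
v_{k+1}&=v_k-\alpha\big(\nabla^2_{yy}G(x_k,y_{k+1};\zeta_k')v_k-\nabla_yF(x_k,y_{k+1};\xi_k')\big),\\
x_{k+1}&=x_k-\beta\big(\nabla_xF(x_k,y_{k+1};\xi_k'')-\nabla^2_{xy}G(x_k,y_{k+1};\zeta_k'')v_{k+1}\big).
\end{aligned}
\end{equation}
The rate $\cO(\kappa^7K^{-1/2})$ of \citet{zhou2026} can be improved for this iteration as well.

\begin{tcolorbox}
\begin{theorem}\label{thm:ssaid}
Let Assumptions~\ref{as:1}--\ref{as:6} hold and let $\norm{v_0}\le\kappa$. There is a numerical $c_\beta>0$ such that \eqref{eq:ssaid}, with $\alpha=(\kappa K)^{-1/2}$ and $\beta=c_\beta\kappa^{-4}\alpha$, satisfies
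\[
\frac1K\sum_{k=0}^{K-1}\EE\norm{\nabla\Phi(x_k)}^2\le C\big(\Delta+\log(2+R)\big)\kappa^{9/2}K^{-1/2}.
\]
For fixed $\Delta$ and $R$ its oracle complexity is $\cO(\kappa^9\epsilon^{-2})$.
\end{theorem}
\end{tcolorbox}

\subsection{Optimality}

For the lower bound we strengthen the oracle. In one call the algorithm chooses a point \emph{and a sample}, and receives the values and all derivatives of $F$ and $G$ there. It may be adaptive and randomized, and it may output any point. By drawing the samples itself, it can simulate any method that uses stochastic gradients and Hessian- or Jacobian-vector products.

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
There is a numerical $c>0$ with the following property. Let $\kappa\ge16$, $0<\Delta\le\sqrt\kappa$ and $0<\epsilon\le c\min\{1,\kappa\Delta^2\}$. For every algorithm that makes at most
\[
c\,\Delta\,\kappa^{13/2}\epsilon^{-3/2}
\]
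calls, there is a problem satisfying Assumptions~\ref{as:1}--\ref{as:6}, with $\Phi(0)-\Phi_*\le\Delta$ and $\norm{y^*(0)}\le1$, on which its output has $\EE\norm{\nabla\Phi(\bar x)}^2\ge2\epsilon$. The dimensions are polynomial in $\kappa$ and $1/\epsilon$, and $F$ is deterministic.
\end{theorem}
\end{tcolorbox}

\begin{remark}
The exponent arises as follows. The instance has $T$ stages. Each hides $d$ signs, and a call reveals one sign. The signs add a vector of size $d^{-1/2}$ to $\nabla_yg$, and the bilevel structure turns it into a hypergradient of size $\kappa^3d^{-1/2}$. We can thus take $d\asymp\kappa^6/\epsilon$. The noise of a stage can be switched on over a distance $\sqrt\kappa$ in $y$ without destroying the strong convexity of any sample. This is a distance $\kappa^{-1/2}$ in $x$, so a stage uses only about $\sqrt{\epsilon/\kappa}$ of the gap. Hence $T\asymp\Delta\sqrt{\kappa/\epsilon}$, and the total cost is of order $Td$.
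\end{remark}

\section{Conclusion}

When the samples are smooth and strongly convex in the lower variable, the oracle complexity of stochastic BLO is $\Theta(\kappa^{13/2}\epsilon^{-3/2})$, and a single-loop AID method with batch size one attains it. Without variance reduction, SSAID already matches the $\cO(\kappa^9\epsilon^{-2})$ guarantee of the multi-loop methods.

\textbf{Future Research Directions:} 1). We do not know whether Theorem~\ref{thm:ssaid} is tight for SSAID, nor the optimal rate when a sample cannot be evaluated twice. 2). Lemma~\ref{lem:avg} uses the convexity of each sample, and the optimal exponent may be larger when only $g$ is strongly convex. 3). Our lower bound is high-dimensional, and faster rates may hold in fixed dimension.

\begin{thebibliography}{99}\small
\bibitem[Arbel and Mairal(2022)]{arbel2022} M.~Arbel and J.~Mairal. Amortized implicit differentiation for stochastic bilevel optimization. \emph{ICLR}, 2022.
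\bibitem[Arjevani et~al.(2023)]{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.
\bibitem[arXiv:2612.27908(2026)]{surrogate2026} Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem[Chen et~al.(2026a)]{chen2026} L.~Chen, K.~Ji, and J.~Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem[Chen et~al.(2026b)]{chenyang2026} X.~Chen, M.~Yang, Q.~Hu, and T.~Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290, 2026.
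\bibitem[Chu et~al.(2024)]{chu2024} T.~Chu, D.~Xu, W.~Yao, and J.~Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. \emph{ICML}, 2024.
\bibitem[Cutkosky and Orabona(2019)]{cutkosky2019} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Dagr\'eou et~al.(2022)]{dagreou2022} M.~Dagr\'eou, P.~Ablin, S.~Vaiter, and T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem[Ghadimi and Wang(2018)]{ghadimi2018} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem[Ji et~al.(2021)]{ji2021} K.~Ji, J.~Yang, and Y.~Liang. Bilevel optimization: Convergence analysis and enhanced design. \emph{ICML}, 2021.
\bibitem[Khanduri et~al.(2021)]{khanduri2021} P.~Khanduri, S.~Zeng, M.~Hong, H.-T.~Wai, Z.~Wang, and Z.~Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. \emph{NeurIPS}, 2021.
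\bibitem[Nguyen et~al.(2017)]{nguyen2017} L.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Pan and Yang(2026)]{pan2026} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem[Pedregosa(2016)]{pedregosa2016} F.~Pedregosa. Hyperparameter optimization with approximate gradient. \emph{ICML}, 2016.
\bibitem[Peng et~al.(2026)]{peng2026} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Robinson(1992)]{robinson1992} S.~M.~Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17:691--714, 1992.
\bibitem[Yang et~al.(2021)]{yang2021} J.~Yang, K.~Ji, and Y.~Liang. Provably faster algorithms for bilevel optimization. \emph{NeurIPS}, 2021.
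\bibitem[Yang et~al.(2023)]{yang2023} Y.~Yang, P.~Xiao, and K.~Ji. Achieving $\cO(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. \emph{NeurIPS}, 2023.
\bibitem[Zhang et~al.(2026)]{zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
\bibitem[Zhou and Niu(2026)]{zhouniu2026} Q.~Zhou and S.~Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.
\bibitem[Zhou et~al.(2026a)]{zhou2026} Y.~Zhou, L.~Luo, G.~Dai, and H.~Ye. On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633, 2026.
\bibitem[Zhou et~al.(2026b)]{zhou2026b} Y.~Zhou, J.~Shu, L.~Luo, J.~Liu, D.~Meng, G.~Dai, and H.~Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.
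\end{thebibliography}

\appendix

\section{Proof of Lemmas \ref{lem:basic} and \ref{lem:avg}}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
In both cases $\cT u-\cT u'=(I-H)q$ for a symmetric $H$ with $\mu I\preceq H\preceq I$. For $D^y$, take $q=u-u'$ and let $H$ be the average of $\nabla^2_{yy}G$ over the segment from $u'$ to $u$. For $D^v$, take $q=\Pi u-\Pi u'$ and $H=\nabla^2_{yy}G(z;\zeta)$. Projections are firmly nonexpansive, so in both cases
\[
\norm q^2\le\norm{u-u'}^2-\norm{u-u'-q}^2 .
\]
The contraction property follows. Since $H^2\preceq H$, we also have $\norm{(I-H)q}^2\le\norm q^2-\norm{Hq}^2$. As $D(u)-D(u')=(u-u'-q)+Hq$, these two inequalities give
\[
\norm{\cT u-\cT u'}^2\le\norm{u-u'}^2-\tfrac12\norm{D(u)-D(u')}^2 .
\]
Average this with $\norm{\cT u-\cT u'}^2\le(1-\mu)\norm{u-u'}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The sampled Hessian blocks and $\nabla F$ have norm at most $1$ and are $1$-Lipschitz, and $\norm{\Pi v}\le\kappa$. This gives the Lipschitz bounds and $\norm{D^x}\le2\kappa$. The random part of $D^v$ also has norm at most $2\kappa$, and the variance bounds follow.

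(b) Strong convexity gives $\norm{\tilde v}\le\kappa$ and $\mu\norm{y^*(x)-y^*(x')}\le\norm{\nabla_yg(x,y^*(x'))}\le\norm{x-x'}$. With $H=\nabla^2_{yy}g$,
\[
H(z)\big(\tilde v(z)-\tilde v(z')\big)=\nabla_yf(z)-\nabla_yf(z')-\big(H(z)-H(z')\big)\tilde v(z'),
\]
so $\tilde v$ is $2\kappa^2$-Lipschitz. Since $z^*$ is $2\kappa$-Lipschitz, $v^*$ is $4\kappa^3$-Lipschitz. By (a), $\nabla\Phi=\bar D^x(z^*,v^*)$ has Lipschitz constant at most $4\kappa^2+4\kappa^3$.

(c) By Lemma~\ref{lem:avg}, $v\mapsto v-\bar D^v(z,v)$ is a $(1-\mu)$-contraction, and $\tilde v(z)$ is its fixed point. Hence $\norm{v-\tilde v(z)}\le\kappa\norm{\bar D^v(\theta)}$. Likewise $\norm{y-y^*(x)}\le\kappa\norm{\bar D^y(\theta)}$. By (a) and (b),
\[
\norm{\bar D^x(\theta)-\nabla\Phi(x)}\le(2\kappa+2\kappa^2)\norm{y-y^*(x)}+\norm{v-\tilde v(z)},
\]
and the claim follows.
\end{proof}

\section{Proof of Lemma \ref{lem:track}}

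\begin{proof}
Write the direction as $D(p,u;s)$, where $(p,u)=(x,y)$ if $\bullet=y$ and $(p,u)=(z,v)$ if $\bullet=v$. Abbreviate $h=h_k^\bullet$, $e=e_k^\bullet$ and $s=s_{k+1}$, and put
\begin{align*}
A&=D(p_k,u_{k+1};s)-D(p_k,u_k;s),\\
B&=D(p_{k+1},u_{k+1};s)-D(p_k,u_{k+1};s),\\
n&=D(p_k,u_k;s)-\bar D(p_k,u_k).
\end{align*}
Then $\norm B\le d_k$, $\EE_kn=0$ and $\EE_k\norm n^2\le\varsigma^2$. The update reads
\begin{equation}\label{eq:rec}
h_{k+1}^\bullet=h+A+B-ae+an,\qquad e_{k+1}^\bullet=(1-a)e+(A+B)-\EE_k(A+B)+an .
\end{equation}
The second identity gives
\begin{equation}\label{eq:e}
\EE_k\norm{e_{k+1}^\bullet}^2\le(1-a)\norm e^2+3\EE_k\norm A^2+3d_k^2+3a^2\varsigma^2 .
\end{equation}
Since $u_k-u_{k+1}=h$, we have $h+A=\cT u_k-\cT u_{k+1}$ for $\cT=\mathrm{id}-D(p_k,\cdot\,;s)$. Young's inequality and Lemma~\ref{lem:avg} yield
\begin{align*}
\norm{h+A+B-ae}^2&\le(1+\tfrac\mu4)\norm{h+A}^2+(1+4\kappa)\norm{B-ae}^2\\
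&\le(1-\tfrac\mu4)\norm h^2-\tfrac14\norm A^2+10\kappa\big(d_k^2+a^2\norm e^2\big).
\end{align*}
Because $\EE_k\ip{h-ae,n}=0$, the remaining part of $\EE_k\norm{h_{k+1}^\bullet}^2$ is
\[
2a\EE_k\ip{A+B,n}+a^2\EE_k\norm n^2\le\tfrac18\EE_k\norm A^2+d_k^2+10a^2\varsigma^2 .
\]
Therefore
\begin{equation}\label{eq:h}
\EE_k\norm{h_{k+1}^\bullet}^2\le(1-\tfrac\mu4)\norm h^2-\tfrac18\EE_k\norm A^2+11\kappa d_k^2+10\kappa a^2\norm e^2+10a^2\varsigma^2 .
\end{equation}
Add $24$ times \eqref{eq:h} to \eqref{eq:e}. The terms in $A$ cancel, leaving
\[
\EE_kV_{k+1}^\bullet\le(1-a+240\kappa a^2)\norm e^2+(24-6\mu)\norm h^2+267\kappa d_k^2+243a^2\varsigma^2 .
\]
The claim follows from $240\kappa a^2\le a/2$ and $12a\le\mu$.
\end{proof}

\section{Proof of Lemma \ref{lem:joint}}

\begin{proof}
Since $\bar D^\bullet(\theta_k)=h_k^\bullet-e_k^\bullet$, we have $\norm{\bar D^\bullet(\theta_k)}^2\le2V_k^\bullet$. Lemma~\ref{lem:basic}(c) and the Cauchy--Schwarz inequality give
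\[
\norm{h_k^x-\nabla\Phi(x_k)}^2\le\Big(\norm{e_k^x}+\kappa\sqrt{2V_k^v}+4\kappa^3\sqrt{2V_k^y}\Big)^2\le\Big(1+2+\frac{32}{220}\Big)W_k\le4W_k .
\]
The second identity in \eqref{eq:rec} also holds for $\bullet=x$, with $A+B=D^x(\theta_{k+1};s)-D^x(\theta_k;s)$. This difference has norm at most $2\kappa\norm{z_{k+1}-z_k}+\norm{h_k^v}$, so
\[
\EE_k\norm{e_{k+1}^x}^2\le(1-a)\norm{e_k^x}^2+16\kappa^2\norm{z_{k+1}-z_k}^2+4\norm{h_k^v}^2+8\kappa^2a^2 .
\]
Add the two cases of Lemma~\ref{lem:track} with the weights in $W_k$, and use $\norm{z_{k+1}-z_k}^2=\norm{x_{k+1}-x_k}^2+\norm{h_k^y}^2$. Apart from $(1-a/2)W_k$, the coefficients are
\begin{align*}
\norm{h_k^v}^2&:\quad4-5\kappa\le0,\\
\norm{h_k^y}^2&:\quad16\kappa^2+1068\kappa^5-1100\kappa^5\le0,\\
\norm{x_{k+1}-x_k}^2&:\quad16\kappa^2+1068\kappa^5+58740\kappa^7\le C_0\kappa^7,\\
a^2&:\quad8\kappa^2+1068\kappa^4+58740\kappa^6\le C_0\kappa^6.\qedhere
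\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The parameters satisfy $a\le\mu/480$ and $\beta\le1/(16\kappa^3)$. Initially $\norm{e_0^x}\le1$, $\norm{e_0^v}\le1$ and $\norm{e_0^y}\le R$, so $W_0\le220\kappa^6(1+R^2)$. Since $x_k=x_0$ for $k\le K_0$, inequality \eqref{eq:W} gives
\[
\EE W_{K_0}\le\exp(-aK_0/2)W_0+2C_0\kappa^6a\le3C_0\kappa^6a .
\]
For $k\ge K_0$, the $8\kappa^3$-smoothness of $\Phi$ and Lemma~\ref{lem:joint} give
\begin{align*}
\Phi(x_{k+1})&\le\Phi(x_k)-\frac\beta2\norm{\nabla\Phi(x_k)}^2+\frac\beta2\norm{h_k^x-\nabla\Phi(x_k)}^2-\Big(\frac1{2\beta}-4\kappa^3\Big)\norm{x_{k+1}-x_k}^2\\
&\le\Phi(x_k)-\frac\beta2\norm{\nabla\Phi(x_k)}^2+2\beta W_k-\frac1{4\beta}\norm{x_{k+1}-x_k}^2 .
\end{align*}
Let $\Psi_k=\Phi(x_k)+4\beta W_k/a$. The choice of $\beta$ means that $4\beta C_0\kappa^7/a=1/(4\beta)$. Adding $4\beta/a$ times \eqref{eq:W} therefore yields
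\[
\EE_k\Psi_{k+1}\le\Psi_k-\frac\beta2\norm{\nabla\Phi(x_k)}^2+4\beta C_0\kappa^6a .
\]
Sum over $K$ iterations, and use $\Psi_k\ge\Phi_*$ and $aK\ge3$:
\[
\EE\norm{\nabla\Phi(\bar x)}^2\le\frac{2\Delta}{\beta K}+\frac{8\,\EE W_{K_0}}{aK}+8C_0\kappa^6a\le\frac\epsilon2+16C_0\kappa^6a=\epsilon .
\]
Each iteration makes a constant number of calls, and $\beta\asymp\sqrt\epsilon\,\kappa^{-13/2}$. This gives the stated count. Finally, $\log(\kappa/\epsilon)\le2\sqrt{\kappa/\epsilon}$, so for fixed $R$ its second term is $\cO(\kappa^{13/2}\epsilon^{-3/2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:ssaid}}

\begin{proof}
Put $\vartheta=\alpha\mu\le1$, so that $\beta=c_\beta\vartheta\kappa^{-3}$, and take $c_\beta\le1$. From $\norm{v_{k+1}}\le(1-\vartheta)\norm{v_k}+\alpha$ we get $\norm{v_k}\le\kappa$ for all $k$. Hence \eqref{eq:ssaid} uses the directions $D^y,D^v,D^x$.

We compare $y_k$ and $v_k$ with the solutions at a moving average of the upper iterates. Set $\tilde x_{-1}=\tilde x_0=x_0$ and $\delta_{-1}=0$. For $k\ge0$ define
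\begin{gather*}
\delta_k=x_k-\tilde x_k,\qquad\tilde x_{k+1}=\tilde x_k+\vartheta\delta_k,\qquad m_k=\bar D^x(x_k,y_{k+1},v_{k+1}),\\
Y_k=\norm{y_k-y^*(\tilde x_{k-1})},\qquad Z_k=\norm{v_k-v^*(\tilde x_{k-1})}.
\end{gather*}
Consider the three vectors $\delta_{k+1}$, $y_{k+1}-y^*(\tilde x_k)$ and $v_{k+1}-v^*(\tilde x_k)$, each conditioned on all samples drawn before its own update. Their variances are at most $4\beta^2\kappa^2$, $\alpha^2$ and $4\alpha^2\kappa^2$. The mean $y$-step at $\tilde x_k$ and the mean $v$-step at $z^*(\tilde x_k)$ contract by $1-\vartheta$ towards $y^*(\tilde x_k)$ and $v^*(\tilde x_k)$. By Lemma~\ref{lem:basic} and $\tilde x_k-\tilde x_{k-1}=\vartheta\delta_{k-1}$, the three conditional means thus have norms at most
\begin{gather*}
(1-\vartheta)\norm{\delta_k}+\beta\norm{m_k},\qquad(1-\vartheta)Y_k+\vartheta\kappa\big(\norm{\delta_{k-1}}+\norm{\delta_k}\big),\\
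(1-\vartheta)Z_k+\vartheta\big(4\kappa^3\norm{\delta_{k-1}}+2\kappa^2\norm{\delta_k}+2\kappa^2Y_{k+1}\big).
\end{gather*}
Write $q_k=\EE\norm{\delta_{k-1}}^2+\EE\norm{\delta_k}^2$. Convexity of the square gives
\begin{align*}
\EE\norm{\delta_{k+1}}^2&\le(1-\vartheta)\EE\norm{\delta_k}^2+\beta^2\vartheta^{-1}\EE\norm{m_k}^2+4\beta^2\kappa^2,\\
\EE Y_{k+1}^2&\le(1-\vartheta)\EE Y_k^2+2\vartheta\kappa^2q_k+\alpha^2,\\
\EE Z_{k+1}^2&\le(1-\vartheta)\EE Z_k^2+C\vartheta\big(\kappa^6q_k+\kappa^4\EE Y_{k+1}^2\big)+4\alpha^2\kappa^2 .
\end{align*}
Let $S=\sum_{k<K}\EE\norm{\delta_k}^2$, $S'=\sum_{k<K}\EE\norm{m_k}^2$ and $k_0=\lceil\vartheta^{-1}\log(1+\kappa^2R^2)\rceil$, so that $(1-\vartheta)^{k_0}R^2\le\mu^2$. Unroll the first two recursions from $0$. Unroll the third from $k_0$, where $Z_{k_0}\le2\kappa$. This gives
\begin{gather*}
\kappa^6S\le c_\beta^2S'+4K\alpha\kappa,\qquad\sum_{k_0\le k\le K}\EE Y_k^2\le\frac{\mu^2}\vartheta+4\kappa^2S+K\alpha\kappa,\\
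\sum_{k_0\le k\le K}\EE Z_k^2\le C\Big(\frac{\kappa^2}\vartheta+\kappa^6S+K\alpha\kappa^5\Big).
\end{gather*}
The bias $b_k=\norm{m_k-\nabla\Phi(x_k)}$ is at most $4\kappa$. Comparing both vectors with $\nabla\Phi(\tilde x_k)$ also shows that $b_k\le10\kappa^3\norm{\delta_k}+2\kappa Y_{k+1}+Z_{k+1}$. Using the first bound for $k<k_0$ and the second afterwards, we obtain
\[
\sum_{k<K}\EE b_k^2\le Cc_\beta^2S'+C\Big(\frac{\kappa^3\log(2+\kappa R)}\alpha+K\alpha\kappa^5\Big).
\]
Fix $c_\beta$ so that $Cc_\beta^2\le1$. Smoothness and $\norm{D^x}\le2\kappa$ give
\[
\EE\Phi(x_{k+1})\le\EE\Phi(x_k)-\frac\beta2\EE\big[\norm{\nabla\Phi(x_k)}^2+\norm{m_k}^2-b_k^2\big]+16\kappa^5\beta^2 .
\]
On summing, the term $S'$ is absorbed, and
\[
\frac1K\sum_{k<K}\EE\norm{\nabla\Phi(x_k)}^2\le C\Big(\frac{\kappa^4\Delta+\kappa^3\log(2+\kappa R)}{\alpha K}+\alpha\kappa^5\Big).
\]
Substitute $\alpha=(\kappa K)^{-1/2}$ and use $\log(2+\kappa R)\le\kappa\log(2+R)$.
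\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Notation in this appendix is local to it. Let $\kappa\ge16$ and $r=\sqrt\kappa$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $-2\le\chi'<0$ on $(1,2)$. The integers $d\ge\kappa^4$ and $T\ge1$ are chosen in Section~\ref{sec:param}. No constant depends on $\kappa$, $d$ or $T$.

\subsection{One stage}

Define
\[
\varrho(t)=t\big(1-\chi(t/\mu)\big),\qquad\Theta(\tau)=2\big(1-\chi(10\tau-7)\big),\qquad S(t)=\int_0^t\chi(t'/r-7)\,dt' .
\]
The function $\varrho$ is nondecreasing, vanishes on $[0,\mu]$, and equals $t$ for $t\ge2\mu$. The function $\Theta$ is $0$ for $\tau\le0.8$, is $2$ for $\tau\ge0.9$, and has positive derivative in between. Finally, $0\le S'\le1$, $S(t)=t$ on $[0,8r]$, and $S$ is constant on $[9r,\infty)$.

For a unit vector $b\in\R^d$ and $u\in\R^d$, write $t=\norm u$ and $\tau=\ip{b,u}/t$. Put
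\[
A_b(u)=S\big(\varrho(t)\Theta(\tau)\big),\qquad\varphi_b(u)=\varrho(t)-A_b(u),\qquad\pi(u)=\chi\big(t/(2\mu)\big)\,u,
\]
with $A_b(0)=0$. These maps are smooth, and
\[
0\le A_b\le9r,\qquad\varphi_b(u)\ge-\norm u,\qquad\norm{\pi}\le4\mu,\qquad\pi(u)=0\ \text{ for }\norm u\ge4\mu .
\]
For $k=1,2,3$ we have $\norm{\nabla^kt}\le Ct^{1-k}$, $\norm{\nabla^k\tau}\le Ct^{-k}$, $|\varrho^{(k)}(t)|\le Ct^{1-k}$ and $|S^{(k)}|\le Cr^{1-k}$. Since $\varrho$ vanishes on $[0,\mu]$, the chain rule gives
\begin{equation}\label{eq:stageder}
\norm{\nabla^k\varrho(\norm u)}+\norm{\nabla^kA_b}+\norm{\nabla^k\pi}\le C\mu^{1-k},\qquad\norm{\nabla^k\varphi_b(u)}\le Cr^{1-k}\ \text{ if }\norm u\ge r .
\end{equation}

\begin{lemma}\label{lem:stage}
There is a numerical $\eta\in(0,\frac12]$ such that $\norm{\nabla(\varphi_b-\eta\ip{b,\pi})(u)}\ge0.4\eta$ whenever $\varphi_b(u)>-2r$.
\end{lemma}

\begin{proof}
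Let $q=\varphi_b-\eta\ip{b,\pi}$. At $u=0$ its gradient is $-\eta b$. Elsewhere it is a function of $(t,\tau)$, so
\[
\norm{\nabla q}^2=(\partial_tq)^2+(1-\tau^2)(\partial_\tau q)^2/t^2 .
\]
Suppose $0<t<2\mu$. Then $q=\varrho(t)(1-\Theta(\tau))-\eta t\tau$. If $|\tau|\le0.9$, then $\partial_\tau q/t\le-\eta$ and $\sqrt{1-\tau^2}\ge0.4$. If $\tau\ge0.9$, then $\partial_tq=-\varrho'-\eta\tau\le-0.9\eta$. If $\tau\le-0.9$, then $\partial_tq=\varrho'-\eta\tau\ge0.9\eta$.

Suppose $t\ge2\mu$, and let $\varsigma=S'(t\Theta(\tau))\in[0,1]$. Then
\[
\norm{\nabla\varphi_b}^2=J(\varsigma,\tau):=(1-\varsigma\Theta(\tau))^2+\varsigma^2(1-\tau^2)\Theta'(\tau)^2 .
\]
If $0<\varsigma<1$ and $\Theta\ge3/2$, then $8r<t\Theta<9r$. This gives $t\le6r$ and $A_b\ge8r$, so $\varphi_b\le-2r$, which is excluded. Hence $(\varsigma,\tau)$ lies in the compact subset of $[0,1]\times[-1,1]$ where $\varsigma\in\{0,1\}$ or $\Theta(\tau)\le3/2$. On this set $J$ has no zero. Indeed, $\varsigma\Theta=1$ forces $\varsigma>0$ and $1\le\Theta\le3/2$, so $\tau\in(0.8,0.9)$ and the second term of $J$ is positive. Thus $\norm{\nabla\varphi_b}\ge c_1$ for a numerical $c_1>0$. Since $\norm{\nabla\pi}\le C$, it suffices to choose $\eta$ with $c_1-C\eta\ge0.4\eta$.
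\end{proof}

\subsection{The chain}

Let $b_1,\dots,b_T\in\{\pm d^{-1/2}\}^d$ and $u=(u_1,\dots,u_T)\in\R^{Td}$. Write $\varphi_i=\varphi_{b_i}(u_i)$ and $A_i=A_{b_i}(u_i)$. Define the gates
\[
n_i=\chi(-\varphi_i/r),\qquad P_0=1,\qquad P_i=\chi\Big(1+\sum_{l\le i}n_l^2\Big).
\]
They have the following properties.
\begin{itemize}
\item[(P1)] If $\varphi_l>-r$, and in particular if $\norm{u_l}<r$, then $P_i$ vanishes near $u$ for every $i\ge l$.
\item[(P2)] If $\varphi_l\le-2r$ for all $l\le i$, then $P_i=1$.
\item[(P3)] As a function of $(\varphi_1,\dots,\varphi_i)$, the gate satisfies $-8/r\le\partial P_i/\partial\varphi_l\le0$. This derivative is zero if $\varphi_l>-r$.
\item[(P4)] $\norm{\nabla^kP_i}\le Cr^{-k}$ for $k=1,2,3$.
\end{itemize}
The first three follow from the definition. For (P4), note that $n_l=1$ when $\norm{u_l}<r$, so $\norm{\nabla^kn_l}\le Cr^{-k}$ by \eqref{eq:stageder}. The sum $\Sigma=\sum_{l\le i}n_l^2$ is separable across blocks. Hence $\norm{\nabla\Sigma}^2\le C\Sigma/r^2$, and $\norm{\nabla^k\Sigma}\le Cr^{-k}$ for $k=2,3$. All derivatives of $P_i$ vanish where $\Sigma\ge1$, so the chain rule gives (P4).

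Now put $\omega_i=P_{i-1}\,\chi(4\norm{u_i}/r)$ and
\[
B(u)=\sum_{i=1}^T\omega_ib_i,\qquad m(u)=\sum_{i=1}^TP_{i-1}\pi(u_i),\qquad U(u)=\sum_{i=1}^T\big(\varrho(\norm{u_i})-P_{i-1}A_i\big).
\]
Near any given $u$, at most one index contributes to $B$ and $m$, namely the first $i$ with $\norm{u_i}<r$. Earlier terms vanish because of their cutoffs, and later terms vanish by (P1). Also $\chi(4\norm{u_i}/r)=1$ wherever $\pi(u_i)\ne0$. Therefore
\begin{equation}\label{eq:Bm}
\norm B^2=\sum_i\omega_i^2\le1,\qquad\norm m\le4\mu,\qquad\ip{m,B}=\sum_iP_{i-1}^2\ip{b_i,\pi(u_i)}.
\end{equation}
For the same reason, for $0\le k\le3$ and each coordinate $B_j$ of $B$,
\begin{equation}\label{eq:Bder}
\norm{\nabla^k(\sqrt d\,B_j)}+\big\|\nabla^k\norm B^2\big\|\le Cr^{-k},\qquad\norm{\nabla^km}\le C\mu^{1-k}.
\end{equation}
Each summand of $U$ has gradient of norm at most $C$. In $\nabla^2U$, the terms in which no gate is differentiated form a block-diagonal matrix of norm at most $C\kappa$. The other terms have norm at most $C/r$ per summand. Thus
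\begin{equation}\label{eq:Uder}
\norm{\nabla U}\le CT,\qquad\norm{\nabla^2U}\le C(\kappa+T/r).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\widetilde U=U-\eta\ip{m,B}$. Then $\widetilde U(0)=0$ and $\widetilde U\ge-10rT$. If $\varphi_T>-2r$, then $\norm{\nabla\widetilde U(u)}\ge\eta/5$.
\end{lemma}

\begin{proof}
The first two claims follow from the definitions, $A_i\le9r$ and \eqref{eq:Bm}. Let $i$ be the first index with $\varphi_i>-2r$. The gate $P_{i-1}$ equals $1$ and does not depend on $u_i$, so
\begin{gather*}
\nabla_{u_i}\widetilde U=(1+\Lambda)\nabla\varphi_{b_i}(u_i)-\eta\nabla\ip{b_i,\pi}(u_i),\\
\Lambda=\sum_{l>i}\Big(-\frac{\partial P_{l-1}}{\partial\varphi_i}\Big)\big(A_l+2\eta P_{l-1}\ip{b_l,\pi(u_l)}\big).
\end{gather*}
If $\norm{u_i}<r$, then $\Lambda=0$ by (P3), and Lemma~\ref{lem:stage} applies directly. Otherwise $\pi$ vanishes near $u_i$, and Lemma~\ref{lem:stage} gives $\norm{\nabla\varphi_{b_i}(u_i)}\ge0.4\eta$. We have $A_l\ge0$, and at most one vector $P_{l-1}\pi(u_l)$ is nonzero. Hence (P3) gives $\Lambda\ge-64\eta\mu/r\ge-1/2$, and the claim follows.
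\end{proof}

\subsection{The bilevel instance}

Let $x\in\R^{Td}$ and $y=(u,p,w)\in\R^{Td}\times\R^d\times\R$. The sample is an index $j$, uniform on $\{1,\dots,d\}$. Let $\psi(t)=t\chi(|t|)$. Define $\Upsilon$ by $\Upsilon(0)=\Upsilon'(0)=0$ and $\Upsilon''(t)=\chi(|t|/2)$. Then $\Upsilon(t)=t^2/2$ on $[-2,2]$, $|\Upsilon'|\le4$ and $|\Upsilon'''|\le1$. For a numerical $\gamma\in(0,\frac14]$, set
\[
\nu=\mu+\frac1{16d}\in[\mu,2\mu],\qquad\lambda=\frac{\gamma}{2\nu\sqrt d}\le\frac{\gamma\mu}2,\qquad\delta=\frac{\gamma\kappa\lambda}{2\eta}.
\]
The instance is
\begin{align*}
F(x,y)&=\delta\,U(u)-w/2,\\
G(x,y;j)&=\mu\norm y^2-\tfrac18\ip{x,u}+E_j(y)+\nu\lambda^2\norm{B(u)}^2+Q(y),
\end{align*}
where
\begin{align*}
E_j(y)&=\tfrac18\Upsilon(p_j)-\gamma\sqrt d\,B_j(u)\,\psi(p_j),\\
Q(y)&=\chi\big(\kappa\norm{(p,w)}\big)\big(\gamma^2\kappa\ip{m(u),p}^2-2\gamma w\ip{m(u),p}\big).
\end{align*}

\begin{lemma}\label{lem:inst}
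For a sufficiently small numerical $\gamma$, the function $G$ meets every requirement placed on it by Assumptions~\ref{as:1}--\ref{as:5}. Moreover, $\norm{y^*(0)}\le1$ and $\Phi(x)=\delta\,\widetilde U(\kappa x/16)$.
\end{lemma}

\begin{proof}
\emph{Smoothness and variance.} On the support of $Q$ we have $\norm{(p,w)}\le2\mu$. There, for $0\le k\le3$, each of $p$, $w$ and $m$ has $k$th derivative at most $C\mu^{1-k}$, and the cutoff has $k$th derivative at most $C\mu^{-k}$. The product rule gives $\norm{\nabla^kQ}\le C\gamma\mu^{3-k}$. By \eqref{eq:Bder}, the first three derivatives of $\nu\lambda^2\norm B^2$ are at most $C\gamma\mu$, and those of $\gamma\sqrt dB_j\psi(p_j)$ are at most $C\gamma$. For small $\gamma$ it follows that
\begin{align*}
\norm{\nabla^2G}&\le2\mu+\tfrac14+C\gamma\le1,&\norm{\nabla^3G}&\le\tfrac18+C\gamma\le1,\\
\norm{\nabla E_j}&\le\tfrac12+C\gamma\le1,&\norm{\nabla^2E_j}&\le\tfrac18+C\gamma\le\tfrac12 .
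\end{align*}
Only $E_j$ depends on $j$, so the second line gives the variance bounds. The derivatives are unbiased because $g$ is a finite average.

\emph{Strong convexity of each sample.} Consider second derivatives along $\dot y=(\dot u,\dot p,\dot w)$. If $|p_j|>2$, then $E_j=\Upsilon(p_j)/8$ nearby, which is convex. If $|p_j|\le2$, then $\Upsilon''(p_j)=1$. By \eqref{eq:Bder} and $r^{-2}=\mu$,
\[
\nabla^2E_j[\dot y,\dot y]\ge\tfrac18\dot p_j^2-C\gamma\big(\norm{\dot u}/r+|\dot p_j|\big)^2\ge-2C\gamma\mu\norm{\dot u}^2
\]
as soon as $2C\gamma\le1/8$. The last two terms of $G$ have Hessians of norm at most $C\gamma\mu$. Hence $\nabla^2_{yy}G\succeq(2-C\gamma)\mu I\succeq\mu I$ for small $\gamma$.

\emph{The solution map.} On the open set $\norm{(p,w)}<\mu$, the average of $E_j$ over $j$ is $\norm p^2/(16d)-2\nu\lambda\ip{B,p}$, and the cutoff in $Q$ equals $1$. On this set, therefore,
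\[
g(x,y)=\mu\norm u^2-\tfrac18\ip{x,u}+\nu\norm{p-\lambda B(u)}^2+\mu\big(w-\gamma\kappa\ip{m(u),p}\big)^2 .
\]
Take $u^*=\kappa x/16$, $p^*=\lambda B(u^*)$ and $w^*=\gamma\kappa\lambda\ip{m(u^*),B(u^*)}$. By \eqref{eq:Bm}, $\norm{(p^*,w^*)}\le2\lambda<\mu$. Both squares vanish at this point, so $\nabla_yg=0$ there. By strong convexity the point is $y^*(x)$. Substituting it into $F$ gives $\Phi(x)=\delta\widetilde U(u^*)$.
\end{proof}

\subsection{Choice of parameters}\label{sec:param}

The constants $\eta$ and $\gamma$ are now fixed. For a small numerical $c_2>0$, let
\[
d=\Big\lfloor\Big(\frac{\gamma^2}{1280}\Big)^2\frac{\kappa^6}\epsilon\Big\rfloor,\qquad T=\Big\lfloor c_2\Delta\sqrt{\kappa/\epsilon}\Big\rfloor .
\]
We fix $c_2$ first and the constant $c$ of the theorem afterwards. For small $c$, the hypotheses on $\Delta$ and $\epsilon$ give $d\ge\kappa^6$ and $1\le T\le d$. Since $\nu\in[\mu,2\mu]$,
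\[
\frac{\gamma^2\kappa^2}{8\eta\sqrt d}\le\delta\le\frac{\gamma^2\kappa^2}{4\eta\sqrt d}\le\frac{C\sqrt\epsilon}\kappa .
\]
By \eqref{eq:Uder} and Lemmas~\ref{lem:chain} and~\ref{lem:inst},
\[
\norm{\nabla F}\le\frac12+\frac{Cc_2\Delta}{\sqrt\kappa},\qquad\norm{\nabla^2F}\le C\sqrt\epsilon+\frac{Cc_2\Delta}\kappa,\qquad\Phi(0)-\Phi_*\le10\delta rT\le Cc_2\Delta .
\]
Recall that $\Delta\le\sqrt\kappa$. For small $c_2$ and $c$, these bounds are at most $1$, $1$ and $\Delta$. The instance is thus admissible for every choice of $b_1,\dots,b_T$. The same two lemmas show that
\begin{equation}\label{eq:large}
\varphi_{b_T}(\kappa x_T/16)>-2r\quad\Longrightarrow\quad\norm{\nabla\Phi(x)}\ge\frac{\delta\kappa\eta}{80}\ge\frac{\gamma^2\kappa^3}{640\sqrt d}\ge2\sqrt\epsilon ,
\end{equation}
where $x_T$ is the last block of $x$.

\subsection{Counting oracle calls}

Say that $u$ \emph{hits} stage $i$ if $\ip{b_i,u_i}>\frac34\norm{u_i}$. Let $(F^{[i]},G^{[i]})$ be obtained from $(F,G)$ by replacing $A_i$, and all $P_l$ with $l\ge i$, by zero. We use two facts.
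\begin{itemize}
\item[(I1)] If $u$ does not hit stage $i$, then $F=F^{[i]}$ and $G(\cdot;j)=G^{[i]}(\cdot;j)$ near $(x,u,p,w)$. Indeed, $A_i$ vanishes near $u_i$, so $\varphi_i\ge0$ and (P1) applies.
\item[(I2)] The functions $F^{[i]}$ and $G^{[i]}(\cdot;j)$ are determined by $b_1,\dots,b_{i-1}$ and the $j$th coordinate of $b_i$. Indeed, $\norm B^2=\sum_l\omega_l^2$, so after the replacement $b_i$ enters only through $B_j$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $b_1,\dots,b_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $n=\lfloor d/4\rfloor$. Consider an algorithm that makes at most $Tn$ calls. By adding unused calls we may assume that it makes exactly $Tn$. Split them into $T$ consecutive rounds of $n$ calls. In the \emph{ideal run}, the calls of round $i$ are answered from $(F^{[i]},G^{[i]})$.

Fix a call in round $i$ of the ideal run. Condition on the algorithm's random seed, on $b_1,\dots,b_{i-1}$, and on the indices and values of the coordinates of $b_i$ requested earlier in this round. By (I2), the query point is then determined, and the other coordinates of $b_i$ remain independent with uniform signs. The at most $d/4$ known coordinates contribute at most $\frac12\norm{u_i}$ to $\ip{b_i,u_i}$. By Hoeffding's inequality, the others contribute more than $\frac14\norm{u_i}$ with probability at most $\exp(-d/32)$. This bounds the probability that the call hits stage $i$. After round $T$, the same bound holds for the probability that $\kappa\bar x/16$ hits stage $T$.

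By the union bound, none of these hits occurs with probability at least
\[
1-(Tn+1)\exp(-d/32)\ge1-d^2\exp(-d/32)\ge\tfrac12 .
\]
On this event, (I1) and induction on the calls show that the actual run coincides with the ideal run. Also $\varphi_{b_T}(\kappa\bar x_T/16)\ge0$, so \eqref{eq:large} gives $\norm{\nabla\Phi(\bar x)}^2\ge4\epsilon$. Averaging over $b_1,\dots,b_T$ shows that some fixed choice has $\EE\norm{\nabla\Phi(\bar x)}^2\ge2\epsilon$. Finally, $Tn\ge c\,\Delta\kappa^{13/2}\epsilon^{-3/2}$ for small $c$.
\end{proof}

\section{Discussions of Related Work}

Table~\ref{tab} compares guarantees for methods that use Hessian-vector products. The first three rows of bounds are those tabulated by \citet{zhou2026}. The assumptions of the other cited works differ in some details. Theorem~\ref{thm:lower} applies to any method whose guarantee covers Assumptions~\ref{as:1}--\ref{as:6}, including Hessian-free methods, once all dependence on $\kappa$ is counted.

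\begin{table}[h]
\centering\small
\caption{Oracle calls needed for $\EE\norm{\nabla\Phi(\bar x)}^2\le\epsilon$. Logarithmic factors are omitted for earlier work.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Type}&\textbf{Algorithm}&\textbf{Oracle Complexity}\\
\midrule
Multi-loop&stocBiO \citep{ji2021}&$\cO(\kappa^9\epsilon^{-2})$\\
Multi-loop&AmIGO \citep{arbel2022}&$\cO(\kappa^9\epsilon^{-2})$\\
Single-loop&SSAID \citep{zhou2026}&$\cO(\kappa^{14}\epsilon^{-2})$\\
Variance-reduced&SUSTAIN \citep{khanduri2021}&$\cO(\mathrm{poly}(\kappa)\,\epsilon^{-3/2})$\\
Variance-reduced&SPABA \citep{chu2024}&$\cO(\mathrm{poly}(\kappa)\,\epsilon^{-3/2})$\\
\midrule
Single-loop&SSAID (Theorem~\ref{thm:ssaid})&$\cO(\kappa^9\epsilon^{-2})$\\
Single-loop, variance-reduced&VR-SSAID (Theorem~\ref{thm:upper})&$\cO(\kappa^{13/2}\epsilon^{-3/2})$\\
Lower bound&Any algorithm (Theorem~\ref{thm:lower})&$\Omega(\kappa^{13/2}\epsilon^{-3/2})$\\
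\bottomrule
\end{tabular}
\end{table}

\end{document}
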